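# A short proof of the simulation-based lower confidence bound for two-stage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** This note simplifies the proof of Glynn and Infanger's lower confidence bound for a two-stage stochastic linear program solved by sampling-based decomposition. The hypotheses are theirs: the primal and dual subproblems are almost surely feasible, the second-stage cost has finite variance at a minimizer, and the sample size grows while the number of iterations stays fixed. With independent sampling, the proof is one paragraph and uses only weak duality and the one-dimensional central limit theorem. Both facts are shown to be special cases of the bound itself. The bound for common random numbers is proved without Donsker's theorem. Extensions cover deterministic patterns of sample re-use and, given a fixed cap on the number of cuts generated, data-dependent dropping of cuts.

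**Mathematics Subject Classification** 90C15 · 90C05 · 62G15

## 1 Introduction

We study the two-stage stochastic linear program

$$z^*=\min_{x\in H}\ \big[cx+Ez^*(x;\Lambda)\big],\qquad H=\{x: Ax=b,\ x\ge 0\}. \tag{1}$$

Here $\Lambda=(q,T,W,h)$ is random, and $z^*(x;\Lambda)$ denotes the optimal value of the subproblem

$$L^P(x;\Lambda):\qquad \min\{qy:\ Wy=h+Tx,\ y\ge 0\}.$$

The decomposition method of Dantzig and Glynn [6] and Infanger [10] replaces the expectation in (1) by cuts estimated from samples. Such a cut can lie above the function it approximates, so the value of the master problem can exceed $z^*$. Dantzig and Infanger [7] proposed a correction that turns this value into a lower confidence bound. Glynn and Infanger [8] proved its asymptotic validity for independent sampling (their Theorem 1), together with a counterpart for common random numbers (their Theorem 2).

The purpose of this note is to prove these two theorems, with unchanged hypotheses and constants, from less. Three ingredients of the proofs in [8] are removed.

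- *Strong duality.* In [8], a cut is bounded by passing through optimal dual and primal solutions of each subproblem at a minimizer $x^*$ of (1), and equating their values. We use neither solution, nor the duality theorem.
- *The multivariate limit.* In [8], Theorem 1 is deduced from the weak limit of a random vector and the distribution of its largest coordinate. We take a single one-dimensional limit.
- *The functional limit.* In [8], Theorem 2 rests on Donsker's theorem. We again need only the one-dimensional central limit theorem (CLT).

The original argument is already short, and ours is a reduction of it rather than a different strategy. For Theorem 1, we show that the reduction is complete in a precise sense: the two facts that remain can both be read off from the theorem. For Theorem 2, the saving is in prerequisites rather than in length.

The central idea, testing the sampled cuts at the deterministic point $x^*$, comes from [7, 8]. The product formula that we use also appears in [8], in the proof of Proposition 3 and in Extension 1, though not in the proof of the main theorem. That dual feasibility suffices for a valid cut is well known, and underlies the inexact cuts of Zakeri et al. [14]. For sample-average approximation, related confidence bounds are due to Mak et al. [13] and Bayraksan and Morton [1]. More recently, Bertsimas and Li [2], Birge et al. [4] and Leclère [11] have analyzed sampled cuts in order to obtain convergence and complexity guarantees. We know of no earlier proof of the two theorems, in their full generality, other than that in [8].

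Section 2 treats independent sampling, and Sect. 3 treats common random numbers. Section 4 shows that the argument of Sect. 2 is sharp, and Sect. 5 gives two extensions. An appendix recalls a proof of the CLT, so that both theorems are proved here from first principles.

## 2 The lower confidence bound: independent sampling

The dual of $L^P(x;\Lambda)$ is

$$L^D(x;\Lambda):\qquad \max\{\pi(h+Tx):\ \pi W\le q\}.$$

We adopt the two assumptions of [8].

**A1.** If $x\in H$, then with probability one both $L^P(x;\Lambda)$ and $L^D(x;\Lambda)$ are feasible.

**A2.** The minimum $z^*$ in (1) is attained.

Let $\Lambda_{i,j}=(q_{i,j},T_{i,j},W_{i,j},h_{i,j})$, $i,j\ge1$, be independent and identically distributed (iid) copies of $\Lambda$.

**Algorithm 1** Start from $X_0\in H$. For $i=1,\dots,m$:

1. For $j=1,\dots,n$, find a maximizer $\pi_{i,j}$ of $L^D(X_{i-1};\Lambda_{i,j})$.
2. Form the cut coefficients
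$$G_i=\frac1n\sum_{j=1}^n\pi_{i,j}T_{i,j},\qquad g_i=\frac1n\sum_{j=1}^n\pi_{i,j}h_{i,j}.$$
3. Let $X_i$ be the $x$-part of a solution of the master problem
$$\min\{cx+\theta:\ x\in H,\ \ \theta\ge G_kx+g_k\ \text{ for }1\le k\le i\}. \tag{2}$$

As in [8], it is understood that these steps can be carried out and that solutions are selected measurably. The optimal value of the last master problem is

$$v_{m,n}=cX_m+\max_{1\le i\le m}(G_iX_m+g_i).$$

For a minimizer $x^*$ of (1), put

$$\mu=Ez^*(x^*;\Lambda),\qquad \sigma^2=\operatorname{var}z^*(x^*;\Lambda),\qquad \bar Z_i=\frac1n\sum_{j=1}^n z^*(x^*;\Lambda_{i,j}),$$

so that $z^*=cx^*+\mu$. Write $\Phi$ for the standard normal distribution function. The CLT states that if $\xi_1,\xi_2,\dots$ are iid real random variables with mean 0 and variance 1, then

$$P\big(\xi_1+\dots+\xi_n\le t\sqrt n\big)\to\Phi(t)\quad\text{for every real }t. \tag{3}$$

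**Theorem 1** ([8, Theorem 1]) *Let A1 and A2 hold, and let $x^*$ be a minimizer of (1) with $\sigma^2<\infty$. Fix $m\ge1$ and $\alpha\in(0,1)$, and define $\eta$ by $\Phi(\eta)^m=1-\alpha$. Then Algorithm 1 satisfies*

$$\liminf_{n\to\infty}P\Big(z^*\ge v_{m,n}-\frac{\eta\sigma}{\sqrt n}\Big)\ge1-\alpha .$$

*Proof* If $\pi W\le q$ and $y$ is feasible for $L^P(x^*;\Lambda)$, then $\pi(h+Tx^*)=\pi Wy\le qy$. Minimizing over $y$ and averaging over the $i$th sample gives

$$G_ix^*+g_i\le\bar Z_i . \tag{4}$$

So for any real $\delta$, the point $(x^*,\mu+\delta)$, whose cost is $z^*+\delta$, is feasible for the last master problem whenever $\bar Z_1,\dots,\bar Z_m\le\mu+\delta$. The $\bar Z_i$ are iid, and hence

$$P(v_{m,n}\le z^*+\delta)\ \ge\ P(\bar Z_1\le\mu+\delta)^m . \tag{5}$$

Take $\delta=\eta\sigma/\sqrt n$. The right-hand side equals 1 if $\sigma=0$, and otherwise tends to $\Phi(\eta)^m=1-\alpha$ by (3). □

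The version in [8] with iteration-dependent sample sizes has the same proof. Suppose that iteration $i$ uses a deterministic number $n_i$ of fresh samples, where $n_i/n\to c_i>0$. The right-hand side of (5) becomes $\prod_iP(\bar Z_i\le\mu+\delta)$. Since distribution functions are monotone and $\Phi$ is continuous, the $t$ on the left of (3) may be replaced by any sequence tending to $t$. For $\sigma>0$ and $\delta=\eta\sigma/\sqrt{n_1}$, the product therefore tends to $\prod_i\Phi(\eta\sqrt{c_i/c_1})$, and one chooses $\eta$ to make this equal to $1-\alpha$.

## 3 The lower confidence bound: common random numbers

Now let all iterations draw on one iid sequence $\Lambda_1,\Lambda_2,\dots$ of copies of $\Lambda$.

**Algorithm 2** Proceed as in Algorithm 1, except that iteration $i$ solves, and averages over, the subproblems for $\Lambda_1,\dots,\Lambda_{n_i}$.

The sample sizes $n_i$ are deterministic functions of $n$, and $v_{m,n}$ again denotes the value of the last master problem. Let $B$ be a standard Brownian motion. All we use about $B$ is that $B(0)=0$ and that its increments are independent centered normal variables, with variance equal to the elapsed time. The proof below uses the standard quantile coupling (see Billingsley [3, Sect. 25]).

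**Theorem 2** ([8, Theorem 2]) *Let A1 and A2 hold, and let $x^*$ be a minimizer of (1) with $\sigma^2<\infty$. Fix $m\ge1$ and $\alpha\in(0,1)$, and suppose that $n_i/n\to c_i\in(0,\infty)$ for $1\le i\le m$. Choose $\eta'$ so that $P(\max_{i\le m}B(c_i)/c_i\le\eta')=1-\alpha$. Then Algorithm 2 satisfies*

$$\liminf_{n\to\infty}P\Big(z^*\ge v_{m,n}-\frac{\eta'\sigma}{\sqrt n}\Big)\ge1-\alpha .$$

*Proof* Inequality (4) used no independence, so it holds with $\bar Z_i$ the average of $z^*(x^*;\Lambda_j)$ over $j\le n_i$. If $\sigma=0$, then $(x^*,\mu)$ is almost surely feasible for the master problem, and we are done. Otherwise put $S_k=\sum_{j\le k}(z^*(x^*;\Lambda_j)-\mu)/\sigma$. The point $(x^*,\mu+\eta'\sigma/\sqrt n)$ is feasible on the event

$$E_n=\{S_{n_i}/\sqrt n\le\eta' n_i/n\ \text{ for }1\le i\le m\},$$

so it suffices to show that $\liminf P(E_n)\ge1-\alpha$.

Sort the $n_i$ and the $c_i$ in increasing order, and put $n_0=c_0=0$. Sorting changes neither $E_n$ nor $\eta'$. Being a continuous operation, it also preserves $n_i/n\to c_i$. The increments $D_{i,n}=(S_{n_i}-S_{n_{i-1}})/\sqrt n$ are independent. Their quantile functions $Q_{i,n}(u)=\inf\{t:P(D_{i,n}\le t)\ge u\}$ satisfy

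$$Q_{i,n}(u)\to Q_i(u)\equiv\sqrt{c_i-c_{i-1}}\ \Phi^{-1}(u),\qquad 0<u<1 .$$

Indeed, $P(D_{i,n}\le t)$ is eventually below $u$ if $t<Q_i(u)$, and eventually above $u$ if $t>Q_i(u)$. This follows from (3) when $c_i>c_{i-1}$. It follows from Chebyshev's inequality when $c_i=c_{i-1}$, because then $\operatorname{var}D_{i,n}\to0$.

Only distributions matter, so we may take $D_{i,n}=Q_{i,n}(U_i)$ and $B(c_i)-B(c_{i-1})=Q_i(U_i)$, with $U_1,\dots,U_m$ independent and uniform on $(0,1)$. Then $S_{n_i}/\sqrt n\to B(c_i)$ at every outcome. Each outcome with $\max_iB(c_i)/c_i<\eta'$ thus lies in $E_n$ for all large $n$, and so

$$\liminf_{n\to\infty}P(E_n)\ge P\big(\max_{i\le m}B(c_i)/c_i<\eta'\big)=1-\alpha .$$

The equality holds because no $B(c_i)$, $1\le i\le m$, has an atom. □

## 4 Sharpness of the argument

The proof of Theorem 1 discards everything about the master problem except the feasibility of one point. The next result shows that nothing is lost in the worst case. It also shows that any proof of Theorem 1 establishes both of the facts that we used.

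**Proposition 1**

*(a) For every real random variable $Z$ with finite variance, there is an instance of (1) satisfying A1 and A2 in which $z^*(x^*;\Lambda)=Z$ and, under Algorithm 1, (5) is an equality for all $m$, $n$ and $\delta$.*

*(b) The case $m=1$ of Theorem 1, taken over all instances and all $\alpha\in(0,1)$, implies the CLT (3). It also implies weak duality for every standard-form linear program such that it and its dual have optimal solutions.*

*Proof* Throughout, let $x$ be a scalar, with $A=1$, $b=c=0$ and $T=0$. Then $H=\{0\}$.

(a) Take $q=W=(1,-1)$ and $h=Z$. The subproblem is $\min\{y_1-y_2: y_1-y_2=Z,\ y\ge0\}$, which has value $Z$. Its only dual feasible point is $\pi=1$. Thus $G_i=0$, $g_i=\bar Z_i$, $z^*=\mu$ and $v_{m,n}=\max_i\bar Z_i$, which gives equality in (5).

(b) Let $Y_n=(\xi_1+\dots+\xi_n)/\sqrt n$. Apply Theorem 1 to the instance in (a), with $Z=\xi_1$ and $\eta=t$. This gives $\liminf P(Y_n\le t)\ge\Phi(t)$. With $Z=-\xi_1$ and $\eta=-t-\epsilon$, where $\epsilon>0$, it gives $\liminf P(Y_n\ge t+\epsilon)\ge1-\Phi(t+\epsilon)$. Hence $\limsup P(Y_n\le t)\le\Phi(t+\epsilon)$, and letting $\epsilon\downarrow0$ yields (3).

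Finally, let $(q,W,h)$ be deterministic. Then $\sigma=0$, $z^*$ is the primal optimal value, and $v_{1,n}$ is the dual optimal value. Theorem 1 says that the deterministic inequality $z^*\ge v_{1,n}$ has positive probability, so it is true. □

In particular, when $\sigma>0$ the coverage probability in (a) tends to exactly $1-\alpha$. The constant $\eta$ in Theorem 1 therefore cannot be lowered.

## 5 Extensions

In both extensions, the assumptions and the constant $\eta$ are those of Theorem 1.

*Extension 1: Overlapping samples*

Let $\Lambda_1,\Lambda_2,\dots$ be iid copies of $\Lambda$, and let iteration $i$ use the samples indexed by a deterministic set $I_i$ of size $n$. The sets may overlap in any way, and the proportions of overlap need not converge as $n\to\infty$. The conclusion of Theorem 1 still holds.

To see this, we use Harris's inequality [9] (see also [5, Theorem 2.15]). It states that if $f$ and $g$ are bounded, measurable, coordinatewise nonincreasing functions of finitely many independent real random variables, then $Efg\ge Ef\,Eg$. The indicator of $\{\bar Z_i\le\mu+\delta\}$ is such a function of the variables $z^*(x^*;\Lambda_j)$, and so is any product of these indicators. Induction on $m$ gives

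$$P(\bar Z_1,\dots,\bar Z_m\le\mu+\delta)\ge P(\bar Z_1\le\mu+\delta)^m .$$

Thus (5) remains true, and the proof ends as before. Here it helps that no joint limit is taken, since the normalized vector of sample means need not have one.

*Extension 2: Dropping cuts and stopping early*

Extension 4 of [8] permits cuts to be dropped by a deterministic rule, and leaves data-dependent rules aside. Suppose that at most $m$ cuts are generated in all, with $m$ deterministic. The event $\{\bar Z_1,\dots,\bar Z_m\le\mu+\delta\}$ does not involve the iterates. On this event, (4) shows that $(x^*,\mu+\delta)$ satisfies every cut generated. Hence (5) and Theorem 1 hold for the value of the final master problem under any measurable rules for dropping cuts and for stopping by iteration $m$. The multipliers $\pi_{i,j}$ need only be dual feasible.

The constant $\eta$ must be computed from $m$, and not from the number of cuts retained. For example, take the instance of Proposition 1(a) with $\sigma>0$, and retain only the highest cut. The master value is still $\max_i\bar Z_i$. The constant for a single cut then gives limiting coverage $(1-\alpha)^m$, which is below $1-\alpha$ for $m\ge2$.

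## Appendix: The central limit theorem

The proofs here and in [8] both rest on (3). For completeness we recall Lindeberg's argument [12].

Let $f$ be bounded, with three bounded continuous derivatives. By Taylor's theorem there is a constant $C$ such that

$$\big|f(u+w)-f(u)-f'(u)w-\tfrac12f''(u)w^2\big|\le C\min(w^2,|w|^3)\quad\text{for all }u,w.$$

In $Y_n=(\xi_1+\dots+\xi_n)/\sqrt n$, replace the $\xi_j$ one at a time by iid standard normal variables $N_j$, independent of the $\xi$'s. At step $j$, expand $f$ about the sum $u$ of the other $n-1$ terms. This sum is independent of $\xi_j$ and $N_j$, which have the same first two moments. The polynomial terms therefore cancel in expectation. Adding the $n$ errors gives

$$|Ef(Y_n)-Ef(N_1)|\le C\,E\min\big(\xi_1^2,|\xi_1|^3/\sqrt n\big)+C\,E|N_1|^3/\sqrt n,$$

which tends to zero by dominated convergence. Choose $f$ between the indicators of $(-\infty,t-\epsilon]$ and $(-\infty,t]$, and then between those of $(-\infty,t]$ and $(-\infty,t+\epsilon]$. Letting $\epsilon\downarrow0$ gives (3).

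## References

1. Bayraksan, G., Morton, D.P.: Assessing solution quality in stochastic programs. Math. Program. **108**, 495–514 (2006)
2. Bertsimas, D., Li, M.L.: Stochastic cutting planes for data-driven optimization. arXiv:2103.02506 (2021)
3. Billingsley, P.: Probability and Measure, 3rd edn. Wiley, New York (1995)
4. Birge, J.R., Lu, H., Zhou, B.: On the convergence of L-shaped algorithms for two-stage stochastic programming. arXiv:2309.01244 (2023)
5. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press, Oxford (2013)
6. Dantzig, G.B., Glynn, P.W.: Parallel processors for planning under uncertainty. Ann. Oper. Res. **22**, 1–21 (1990)
7. Dantzig, G.B., Infanger, G.: A probabilistic lower bound for two-stage stochastic programs. Report SOL 95-6, Department of Operations Research, Stanford University (1995)
8. Glynn, P.W., Infanger, G.: Simulation-based confidence bounds for two-stage stochastic programs. Math. Program. **138**, 15–42 (2013)
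9. Harris, T.E.: A lower bound for the critical probability in a certain percolation process. Proc. Camb. Philos. Soc. **56**, 13–20 (1960)
10. Infanger, G.: Monte Carlo (importance) sampling within a Benders decomposition algorithm for stochastic linear programs. Ann. Oper. Res. **39** (1992)
11. Leclère, V.: SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713 (2026)
12. Lindeberg, J.W.: Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. Math. Z. **15**, 211–225 (1922)
13. Mak, W.-K., Morton, D.P., Wood, R.K.: Monte Carlo bounding techniques for determining solution quality in stochastic programs. Oper. Res. Lett. **24**, 47–56 (1999)
14. Zakeri, G., Philpott, A.B., Ryan, D.M.: Inexact cuts in Benders decomposition. SIAM J. Optim. **10**, 643–657 (2000)
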